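\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\Hard}{\mathsf{Hard}}
\newcommand{\cL}{\mathcal L}

\title{A Short Proof of Depth Extrapolation\\for Looped Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yang, Huang, Wang, and Mirzasoleiman proved that a looped attention block,
trained for graph connectivity with $K$ loops on a spectrally regular
family of hardness $H$, solves all graphs below hardness
$K+\Theta(H3^{K-H})$ at one common test depth. We give a simpler,
self-contained proof of this theorem and of the convergence theorem behind
it. Two observations suffice. During training, the \textit{squares} of the
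weight matrices move on a straight line, so gradient flow is a scalar
equation on a fixed segment. At test time, one inequality that does not
involve the test graph certifies a depth $T$ for all graphs of hardness
below $T$. The extrapolation theorem follows by taking the logarithm of
this inequality. Its high-probability version follows in the same way, and
the inequality also applies to blocks that have not finished training.
\end{abstract}

\section{Introduction}

A looped transformer applies the same weights many times
\citep{dehghani2019,giannou2023}, so it can be run for longer at test time
than it was in training. The extra iterations sometimes solve harder
problems \citep{schwarzschild2021,fan2025} and sometimes destroy a correct
answer \citep{bansal2022}. \citet{yang2026} explained both effects for
linear attention on graph connectivity. Their main result, Theorem~2 of
their paper, says that the block found by training can run for
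$\Theta(H3^{K-H})$ additional loops and then solves every graph whose
hardness is below the total loop count. It rests on their Theorem~1, which
identifies the limit of gradient flow and gives an exponential rate.

Their proof, the only one we know of, begins with closed forms for the
hidden states and the loss. For training, it then establishes a
gradient-domination inequality, uses conservation laws to rule out
vanishing coefficients by contradiction, and bounds the length of the
trajectory to obtain a limit. For extrapolation, it derives a window of
valid depths for each test graph, finds a common lower bound on the upper
ends of these windows, and expands that bound asymptotically. We ask:
\textit{how much of this is needed once the closed forms are known?}

We keep the closed forms and the symmetry argument, both reproved here, and
shorten what comes after them. Our three theorems are those of
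\citet{yang2026}, at full strength and with the same numbers. The
contributions are in the proofs:

\begin{itemize}[leftmargin=*,itemsep=2pt,topsep=2pt]
\item We write down the training trajectory. It lies on the curve
$W^2=W_0^2+2\sigma D$, $V^2=V_0^2+2\sigma D$ for one fixed matrix $D$.
Positivity, global existence, convergence of the weights, and the rate are
all read off from the equation for the scalar $\sigma$
(Theorem~\ref{thm:gf}). This replaces the gradient-domination lemma, the
argument by contradiction, and the length estimate.

\item We certify a test depth directly. If one coefficient of the model at
the training depth is within $\tau\,3^{K-T-1}$ of one, where $\tau$ is the
readout threshold, then depth $T$ works for all graphs of hardness below
$T$ (Proposition~\ref{prop:tolerance}). This replaces the graph-dependent
windows, their common bound, and its expansion, and it does not require
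the block to be optimal.

\item We deduce the main theorem and its high-probability version by
substitution (Theorems~\ref{thm:main} and~\ref{thm:tail}). The convergence
rate and the leading constant in the main theorem are at least as good as
those of the original proof.
\end{itemize}

Appendices~\ref{app:training} and~\ref{app:extrapolation} contain the
complete proofs. They use only the spectral theorem, existence and
uniqueness for smooth differential equations, and elementary inequalities.

\section{Related Work}

\paragraph{Looped transformers and graph connectivity.}
Trained looped linear transformers provably implement preconditioned
gradient descent \citep{gatmiry2024} and, with layer normalization, the
power method \citep{wu2026}. \citet{ye2026} showed that a simplified
$L$-layer transformer decides connectivity up to diameter $3^L$ by matrix
powering. The model, the definitions, and the theorems studied here belong
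to \citet{yang2026}. We also take from them the closed forms in
Proposition~\ref{prop:closed}, the separate treatment of connected and
disconnected pairs, and the splitting of the residual in the proof of
Theorem~\ref{thm:tail}.

\paragraph{Symmetry and conservation laws.}
At a symmetric point, the gradient of an invariant function is symmetric.
This is the mechanism of symmetric criticality \citep{palais1979}, and it
is common in analyses of attention \citep{ye2026,wu2026,yang2026,ma2026}.
Gradient flow on linear and homogeneous networks conserves differences of
squared weights \citep{saxe2014,du2018}. Using such laws to reach a scalar
equation goes back at least to \citet{saxe2014}; see also
\citet{tarmoun2021} and the scalar example of \citet{min2021}. In the
present model, \citet{yang2026} already found conserved sums of squares
and used them to prove compactness. Those laws are the equations of our
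line. We parametrize it, in the manner of the work on linear networks, and
carry out the whole analysis on it.

\paragraph{Diffusion geometry.}
For connected vertices $i,j$, we evaluate the quadratic form of the hidden
state at $\mathbf e_i-\mathbf e_j$. Up to scaling, this is a squared
diffusion distance in the sense of \citet{coifman2006}. It is useful here
because both the target and the learned uniform bias vanish on this vector.

\section{Problem Setting}

We use the setting of \citet{yang2026}. Logarithms without a subscript are
natural.

\paragraph{Graphs, inputs, and targets.}
For a simple undirected graph $G$ on $[N]$, with Laplacian $L_G$ and
maximum degree $d_{\max}$, the input is
\[
P_G=I-\frac{L_G}{2\max\{1,d_{\max}\}}.
\]
The target $\Pi_G$ has entry $1/|C|$ at $(i,j)$ if $i$ and $j$ lie in the
same component $C$, and entry zero otherwise. Let $c_G$ count the
components and let $s_{\max}$ be the size of the largest. Let $\rho$ be the
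largest eigenvalue of $P_G$ other than one, with $\rho=0$ if there is none.

\paragraph{Model and training.}
A block is a pair $\theta=(W,V)$ of real $N\times N$ matrices. Its hidden
states are
\[
H_0=P_G,\qquad H_{t+1}=\mathcal N\bigl(H_tWH_t^\top H_tV\bigr),
\]
where $\mathcal N$ divides each row by its sum. Given a depth $K\ge1$ and a
distribution $\mathcal D_{\rm tr}$ of graphs on $[N]$, training is the
gradient flow $\dot\theta=-\nabla\cL_K(\theta)$ on all $2N^2$ entries, with
\[
\cL_K(\theta)=\tfrac12\,\mathbb E_{G\sim\mathcal D_{\rm tr}}
\|H_K-\Pi_G\|_F^2 .
\]
The distribution is \emph{exchangeable} if it is invariant under every
permutation of the vertices. It enters the results through
\[
\kappa=\mathbb E_G(c_G-1),\qquad
\delta_K=\mathbb E_G\|P_G^{3^K}-\Pi_G\|_F^2 .
\]

\paragraph{Readout.}
Fix $\tau\in(0,1)$. A block \emph{solves $G$ at depth $T$} if, for all
$i,j\in[N]$,
\[
\frac{(H_T)_{ij}}{\sqrt{(H_T)_{ii}(H_T)_{jj}}}>\tau
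\quad\Longleftrightarrow\quad
i\text{ and }j\text{ lie in the same component of }G.
\]

\section{Training Dynamics}

\paragraph{Closed forms.}
Put $E=\mathbf1\mathbf1^\top/N$ and $F=I-E$. Call a block \emph{positive}
if $W=aF+bE$ and $V=cF+dE$ with $a,b,c,d>0$. For such a block, write
\[
\gamma=\frac{ac}{bd},\qquad e_t=\frac{3^t-1}2,\qquad q_t=\gamma^{e_t}.
\]
The next identities are from Propositions~4 and~5 of \citet{yang2026}. We
prove them in Appendix~\ref{app:closed}.

\begin{proposition}[Hidden states and loss]
\label{prop:closed}
For every positive block and every integer $t\ge0$,
\begin{equation}
\label{eq:forward}
H_t=E+q_t\bigl(P_G^{3^t}-E\bigr).
\end{equation}
If $\kappa>0$, put $q_*=\kappa/(\kappa+\delta_K)$ and
$\cL_*=\kappa\delta_K/[2(\kappa+\delta_K)]$. Then
\begin{equation}
\label{eq:loss}
\cL_K=\frac\kappa2(1-q_K)^2+\frac{\delta_K}2q_K^2
=\cL_*+\frac{\kappa+\delta_K}2(q_K-q_*)^2 .
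\end{equation}
\end{proposition}

Hence $\cL_*$ is the least loss of a positive block. The positive blocks
attaining it are those with $q_K=q_*$, and are called
\emph{population-optimal}.

\begin{theorem}[Gradient flow reaches a population-optimal block]
\label{thm:gf}
Let $\mathcal D_{\rm tr}$ be exchangeable with $\kappa>0$. From any
positive block, gradient flow exists for all times $r\ge0$ and converges to
a positive block that is stationary for $\cL_K$ and has ratio
\[
\gamma_*=q_*^{1/e_K}=(1+\delta_K/\kappa)^{-2/(3^K-1)}.
\]
Moreover, for some $\mu>0$ and $C\ge0$ independent of $r$,
\[
\cL_K(r)-\cL_*\le e^{-2\mu r}\bigl(\cL_K(0)-\cL_*\bigr),
\qquad
|\gamma(r)-\gamma_*|\le Ce^{-\mu r}.
\]
\end{theorem}

\paragraph{Why the squares move on a line.}
The loss depends only on $\log a+\log c-\log b-\log d$. Each coefficient
therefore moves at a speed inversely proportional to its size, and the four
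squares move at speeds in fixed proportions. Along the resulting line,
$q_K$ increases from zero to infinity. Exactly one point of the line is
optimal, and the flow slides toward it (Appendix~\ref{app:flow}).

\section{Extrapolation}

We first give a condition under which a depth works for all sufficiently
easy graphs (Section~\ref{sec:tolerance}). We then evaluate it at the
population optimum (Section~\ref{sec:gain}).

\subsection{One inequality for all test graphs}
\label{sec:tolerance}

\begin{definition}[Hardness; \citealp{yang2026}]
The hardness of $G$ is $-\infty$ if $\rho=0$, and otherwise
\[
\Hard(G)=\log_3\frac{\log[s_{\max}(1+\tau)/(1-\tau)]}{-\log\rho}.
\]
\end{definition}

In both cases,
\begin{equation}
\label{eq:hard}
\Hard(G)<T
\quad\Longleftrightarrow\quad
(1+\tau)\,s_{\max}\,\rho^{3^T}<1-\tau .
\end{equation}

\begin{proposition}[Tolerance for extra loops]
\label{prop:tolerance}
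Let $T\ge K\ge1$ be integers. A positive block with
\begin{equation}
\label{eq:tolerance}
3^{T-K+1}\,|1-q_K|\le\tau
\end{equation}
solves, at depth $T$, every graph $G$ on $[N]$ with $\Hard(G)<T$.
\end{proposition}

\emph{Proof Idea.} Each extra loop roughly triples the distance of $q_t$
from one, so \eqref{eq:tolerance} gives $|1-q_T|\le\tau$. Entries of $H_T$
between components equal $(1-q_T)/N$, and diagonal entries are at least
$1/N$, so no false connection appears. Connected pairs are handled by
testing $H_T$ on $\mathbf e_i-\mathbf e_j$
(Appendix~\ref{app:tolerance}).

\medskip
A population-optimal block has $0\le1-q_K\le\delta_K/\kappa$. It therefore
satisfies \eqref{eq:tolerance} whenever
\begin{equation}
\label{eq:budget}
0\le T-K\le\Lambda:=\log_3\frac{\tau\kappa}{3\delta_K},
\end{equation}
where $\Lambda=\infty$ if $\delta_K=0$. Optimality is only one way to meet
the condition. By \eqref{eq:loss}, it also holds for any positive block
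with $\cL_K\le\tau^2\kappa/(18\cdot9^{T-K})$. Within the positive family, a
small training loss is thus by itself a certificate of extrapolation.

\subsection{From training hardness to test hardness}
\label{sec:gain}

It remains to estimate $\Lambda$. Limits below are taken along a sequence
of training problems, in which $N$, $K$, and $\mathcal D_{\rm tr}$ may vary
and $\tau$ is fixed. Conclusions hold for all sufficiently late members of
the sequence.

\begin{definition}[Spectral regularity; \citealp{yang2026}]
\label{def:regular}
Consider exchangeable training problems with $\kappa,\delta_K>0$. Let $H$
and $\rho_{\rm tr}\in(0,1)$ be the largest values of $\Hard(G)$ and of
$\rho$ on the support of $\mathcal D_{\rm tr}$, and put
$\nu=-\log\rho_{\rm tr}$. The sequence is \emph{spectrally regular} if, for
fixed positive constants $a_\pm$ and $z_\pm$, every member satisfies
\[
a_-H\le\nu3^H\le a_+H,
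\qquad
z_-\le e^{2\nu3^K}\,\frac{\delta_K}\kappa\le z_+ .
\]
\end{definition}

\begin{theorem}[Depth extrapolation]
\label{thm:main}
Along a spectrally regular sequence with $H3^{K-H}\to\infty$, there is an
integer $T>K$, depending only on the training problem, with
\[
T-K=\Theta\bigl(H3^{K-H}\bigr),
\]
at which every population-optimal block solves every graph $G$ on $[N]$
with $\Hard(G)<T$. The implied constants are uniform along the sequence.
\end{theorem}

By Theorem~\ref{thm:gf}, this applies to the block that training finds. The
depth is $T=K+\lfloor\Lambda\rfloor$ (Appendix~\ref{app:main}). It equals
$K+2\nu3^K/\log3+O(1)$, as does the depth constructed by
\citet{yang2026}. Their statement also assumes $H\to\infty$, which is not
needed. A different estimate of $\Lambda$ covers training distributions
with a few hard graphs (Appendix~\ref{app:tail}).

\begin{theorem}[Depth extrapolation with a hard tail]
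\label{thm:tail}
Consider exchangeable training problems with $\kappa>0$, and numbers
$H,\varepsilon$ with $\Pr_{\mathcal D_{\rm tr}}(\Hard(G)>H)\le\varepsilon$.
Put $M=\min\{3^{K-H},\log(1/\varepsilon)\}$, and assume $M\to\infty$ and
$\log(N/\kappa)=o(M)$. Then at depth $T=K+\lceil M/2\rceil$, every
population-optimal block solves every graph $G$ on $[N]$ with
$\Hard(G)<T$.
\end{theorem}

\section{Conclusion \& Limitations}

In this model, training moves the squared weights along a line until
$1-q_K$ is at most $\delta_K/\kappa$. Each further loop roughly triples
that error, which leaves room for about $\log_3(\kappa/\delta_K)$ extra
loops. The hypotheses of the two extrapolation theorems are two ways of
estimating this logarithm. Appendix~\ref{app:constants} shows that the same
argument also returns the explicit convergence rate and the
graph-dependent window of \citet{yang2026}.

The setting is unchanged: attention is linear, the loss is a population
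loss, and the initialization is positive. Discrete gradient steps generally
leave the line, so our argument does not give the separate result on
gradient descent in the appendix of \citet{yang2026}.

\begingroup
\small
\begin{thebibliography}{99}

\bibitem[Bansal et~al.(2022)]{bansal2022}
A.~Bansal, A.~Schwarzschild, E.~Borgnia, Z.~Emam, F.~Huang, M.~Goldblum,
and T.~Goldstein.
End-to-end algorithm synthesis with recurrent networks: Extrapolation
without overthinking. In \emph{NeurIPS}, 2022.

\bibitem[Coifman and Lafon(2006)]{coifman2006}
R.~R. Coifman and S.~Lafon.
Diffusion maps.
\emph{Applied and Computational Harmonic Analysis}, 21(1):5--30, 2006.

\bibitem[Dehghani et~al.(2019)]{dehghani2019}
M.~Dehghani, S.~Gouws, O.~Vinyals, J.~Uszkoreit, and L.~Kaiser.
Universal transformers. In \emph{ICLR}, 2019.

\bibitem[Du et~al.(2018)]{du2018}
S.~S. Du, W.~Hu, and J.~D. Lee.
Algorithmic regularization in learning deep homogeneous models: Layers are
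automatically balanced. In \emph{NeurIPS}, 2018.

\bibitem[Fan et~al.(2025)]{fan2025}
Y.~Fan, Y.~Du, K.~Ramchandran, and K.~Lee.
Looped transformers for length generalization. In \emph{ICLR}, 2025.

\bibitem[Gatmiry et~al.(2024)]{gatmiry2024}
K.~Gatmiry, N.~Saunshi, S.~J. Reddi, S.~Jegelka, and S.~Kumar.
Can looped transformers learn to implement multi-step gradient descent for
in-context learning? In \emph{ICML}, 2024.

\bibitem[Giannou et~al.(2023)]{giannou2023}
A.~Giannou, S.~Rajput, J.-Y. Sohn, K.~Lee, J.~D. Lee, and
D.~Papailiopoulos.
Looped transformers as programmable computers. In \emph{ICML}, 2023.

\bibitem[Ma and Sojoudi(2026)]{ma2026}
X.~Ma and S.~Sojoudi.
Transformers provably learn graph search: Training dynamics and the
exponential power of depth. arXiv:2611.13594, 2026.

\bibitem[Min et~al.(2021)]{min2021}
H.~Min, S.~Tarmoun, R.~Vidal, and E.~Mallada.
Convergence and implicit bias of gradient flow on overparametrized linear
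networks. arXiv:2105.06351, 2021.

\bibitem[Palais(1979)]{palais1979}
R.~S. Palais.
The principle of symmetric criticality.
\emph{Communications in Mathematical Physics}, 69(1):19--30, 1979.

\bibitem[Saxe et~al.(2014)]{saxe2014}
A.~M. Saxe, J.~L. McClelland, and S.~Ganguli.
Exact solutions to the nonlinear dynamics of learning in deep linear neural
networks. In \emph{ICLR}, 2014.

\bibitem[Schwarzschild et~al.(2021)]{schwarzschild2021}
A.~Schwarzschild, E.~Borgnia, A.~Gupta, F.~Huang, U.~Vishkin, M.~Goldblum,
and T.~Goldstein.
Can you learn an algorithm? Generalizing from easy to hard problems with
recurrent networks. In \emph{NeurIPS}, 2021.

\bibitem[Tarmoun et~al.(2021)]{tarmoun2021}
S.~Tarmoun, G.~Fran\c{c}a, B.~D. Haeffele, and R.~Vidal.
Understanding the dynamics of gradient flow in overparameterized linear
models. In \emph{ICML}, 2021.

\bibitem[Wu et~al.(2026)]{wu2026}
L.~Wu, C.~Zhang, and Y.~Cao.
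Looped transformers with layer normalization provably learn the power
method. arXiv:2606.00605, 2026.

\bibitem[Yang et~al.(2026)]{yang2026}
H.~Yang, J.~Huang, Z.~Wang, and B.~Mirzasoleiman.
Learning to extrapolate in depth with looped transformers.
arXiv:2610.14456, 2026.

\bibitem[Ye et~al.(2026)]{ye2026}
Q.~Ye, D.~Fu, R.~Jia, and V.~Sharan.
Transformers provably learn algorithmic solutions for graph connectivity,
but only with the right data. In \emph{ICML}, 2026. arXiv:2510.19753.

\end{thebibliography}
\endgroup

\appendix

\section{Training Dynamics: Proofs}
\label{app:training}

In the appendices we write $P=P_G$ and $\Pi=\Pi_G$, and $\preceq$ is the
positive semidefinite order.

\subsection{Hidden states and loss}
\label{app:closed}

For every $v\in\mathbb R^N$, we have
$v^\top L_Gv=\sum_{\{i,j\}\text{ an edge}}(v_i-v_j)^2\le2d_{\max}\|v\|^2$.
So the eigenvalues of $P$ lie in $[0,1]$, and $Pv=v$ exactly when $v$ is
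constant on components. These vectors include $\mathbf1$, and $\Pi$ is the
orthogonal projector onto them. Hence $P\Pi=\Pi$, $PE=EP=\Pi E=E$, and
\begin{equation}
\label{eq:order}
E\preceq\Pi\preceq P^m\preceq\Pi+\rho^mI
\qquad\text{for every integer }m\ge1 .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:closed}]
Suppose $H_t=E+X$, where $X$ is symmetric and $X\mathbf1=0$. Then
\[
H_tWH_t^\top H_tV=(bE+aX)(E+X)(dE+cX)=bdE+acX^3 .
\]
All row sums equal $bd>0$, so $H_{t+1}=E+\gamma X^3$. Starting from
$X=P-E$, and using $(P-E)^m=P^m-E$ and $e_{t+1}=3e_t+1$, we get
\eqref{eq:forward}. In particular,
\[
H_K-\Pi=q_K(P^{3^K}-\Pi)-(1-q_K)(\Pi-E).
\]
The symmetric matrices $P^{3^K}-\Pi$ and $\Pi-E$ have product zero, and
$\|\Pi-E\|_F^2=c_G-1$. Taking expected squared norms and completing the
square gives \eqref{eq:loss}.
\end{proof}

\subsection{Gradient flow on a line}
\label{app:flow}

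\begin{proof}[Proof of Theorem~\ref{thm:gf}]
Write $q=q_K$, and let $(W_0,V_0)$ be the initial block. Since $\kappa>0$,
we have $N\ge2$. The loss is smooth near each positive block, because the
row sums there are nonzero and there are finitely many graphs on $[N]$.

\paragraph{1. Compute the gradient.}
Conjugating $P$, $W$, and $V$ by a permutation matrix $Q$ conjugates every
$H_t$ by $Q$. By exchangeability, $\cL_K$ is thus invariant under the
linear isometries $(W,V)\mapsto(QWQ^\top,QVQ^\top)$. They fix each positive
block, and hence the gradient there. So $\nabla_W\cL_K$ and $\nabla_V\cL_K$
are constant on the diagonal and constant off it, that is, they lie in the
span of $F$ and $E$. These two matrices are orthogonal, with squared norms
$N-1$ and $1$. By \eqref{eq:loss},
\[
a\,\partial_a\cL_K=c\,\partial_c\cL_K
=-b\,\partial_b\cL_K=-d\,\partial_d\cL_K
=g:=(\kappa+\delta_K)\,e_K\,q\,(q-q_*).
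\]
The full gradient at a positive block is therefore
\begin{equation}
\label{eq:gradient}
\nabla\cL_K=g\,\bigl(W^{-1}D,\;V^{-1}D\bigr),
\qquad D:=\frac F{N-1}-E .
\end{equation}

\paragraph{2. Write down the trajectory.}
Consider the positive blocks
\[
\theta(\sigma)=\Bigl((W_0^2+2\sigma D)^{1/2},\;
(V_0^2+2\sigma D)^{1/2}\Bigr),
\]
defined on the bounded open interval around zero where both matrices under
the roots are positive definite. Differentiating the coefficients of $F$
and $E$ gives $\theta'=(W^{-1}D,V^{-1}D)$, so $\nabla\cL_K=g\,\theta'$ on
this curve. Hence $\theta(\sigma(r))$ is the gradient flow if $\sigma(r)$
solves
\begin{equation}
\label{eq:scalar}
\dot\sigma=-g(\sigma),\qquad\sigma(0)=0 .
\end{equation}

\paragraph{3. Read off convergence.}
On the curve, $a',c'>0$ and $b',d'<0$. Also $ac\to0$ at its left end and
$bd\to0$ at its right end. So $q'>0$, and $q=q_*$ at exactly one point
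$\sigma_*$. Since $g$ has the sign of $\sigma-\sigma_*$, the solution of
\eqref{eq:scalar} exists for all $r\ge0$ and stays in the closed segment
$J$ between $0$ and $\sigma_*$. It satisfies
\[
\frac d{dr}(q-q_*)=-\lambda(\sigma)\,(q-q_*),
\qquad\lambda:=(\kappa+\delta_K)\,e_K\,q\,q'>0 .
\]
With $\mu=\min_J\lambda>0$, it follows that
$|q-q_*|\le e^{-\mu r}|q(0)-q_*|$. By \eqref{eq:loss}, the square of this
inequality is the bound on the loss. The bound on $\gamma=q^{1/e_K}$
follows because this function of $q$ is Lipschitz on the compact set
$q(J)\subset(0,\infty)$. Finally, $q\to q_*$ gives $\sigma\to\sigma_*$, so
the weights tend to the positive block $\theta(\sigma_*)$. It is
stationary by \eqref{eq:gradient}.
\end{proof}

\section{Extrapolation: Proofs}
\label{app:extrapolation}

\subsection{Tolerance for extra loops}
\label{app:tolerance}

\begin{proof}[Proof of Proposition~\ref{prop:tolerance}]
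Write $u=q_T$, $Z=H_T$, and $m=3^T$.

\paragraph{1. Pass from depth $K$ to depth $T$.}
We have $u=q_K^p$, where $p=(3^T-1)/(3^K-1)$ lies between $1$ and
$\frac32\cdot3^{T-K}$. By \eqref{eq:tolerance}, $x=p(q_K-1)$ satisfies
$|x|\le\tau/2$. Bernoulli's inequality and $q_K\le e^{q_K-1}$ give
$1+x\le u\le e^x$, so $|u-1|\le\tau$. By \eqref{eq:forward} and
\eqref{eq:order}, $Z\succeq E+u(\Pi-E)$. The right side dominates both $E$
and $u\Pi/(1+\tau)$, so for every $i$,
\begin{equation}
\label{eq:diagonal}
Z_{ii}\ge\frac1N,
\qquad
Z_{ii}\ge\frac u{(1+\tau)s_{\max}} .
\end{equation}

\paragraph{2. Disconnected pairs.}
If $i$ and $j$ lie in different components, then $(P^m)_{ij}=0$, and
\[
Z_{ij}=\frac{1-u}N\le\frac\tau N\le\tau\sqrt{Z_{ii}Z_{jj}} .
\]

\paragraph{3. Connected pairs.}
Otherwise $v=\mathbf e_i-\mathbf e_j$ satisfies $Ev=\Pi v=0$ and
$\|v\|^2\le2$. Thus
\[
\sqrt{Z_{ii}Z_{jj}}-Z_{ij}
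\le\tfrac12\,v^\top Zv
\le u\rho^m
<(1-\tau)\sqrt{Z_{ii}Z_{jj}} .
\]
The first inequality is AM--GM, the second is \eqref{eq:order}, and the
third combines \eqref{eq:hard} with \eqref{eq:diagonal}. Hence
$Z_{ij}>\tau\sqrt{Z_{ii}Z_{jj}}$.
\end{proof}

\subsection{Spectrally regular training}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The two conditions of Definition~\ref{def:regular} can be rewritten as
\[
a_-H3^{K-H}\le\nu3^K\le a_+H3^{K-H},
\qquad
\log_3\frac\tau{3z_+}\le\Lambda-\frac{2\nu3^K}{\log3}
\le\log_3\frac\tau{3z_-}.
\]
Since $H3^{K-H}\to\infty$, the integer $T=K+\lfloor\Lambda\rfloor$
eventually exceeds $K$ and has $T-K=\Theta(H3^{K-H})$, with uniform
constants. It satisfies \eqref{eq:budget}, so
Proposition~\ref{prop:tolerance} applies.
\end{proof}

\subsection{Training with a hard tail}
\label{app:tail}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
Every graph has $\|P^{3^K}-\Pi\|_F^2\le N\rho^{2\cdot3^K}\le N$. If
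$\Hard(G)\le H$ and $\rho>0$, then $G$ has an edge and
$\rho^{3^H}\le1/s_{\max}\le1/2$. Therefore
\[
\delta_K\le N\bigl(4^{-3^{K-H}}+\varepsilon\bigr)\le2Ne^{-M},
\qquad
\Lambda\ge\frac{M-\log(N/\kappa)+\log(\tau/6)}{\log3}
=\frac{(1-o(1))M}{\log3}.
\]
Since $\log3<2$, the depth $T=K+\lceil M/2\rceil$ eventually satisfies
\eqref{eq:budget}, and Proposition~\ref{prop:tolerance} applies.
\end{proof}

\section{Explicit Rate and Test-Depth Window}
\label{app:constants}

The proofs above do not use this appendix. It recovers two finer estimates
of \citet{yang2026}.

\paragraph{The convergence rate.}
On the curve of Appendix~\ref{app:flow}, Cauchy--Schwarz gives
\[
\frac{q'}{e_Kq}
=\frac1{(N-1)a^2}+\frac1{b^2}+\frac1{(N-1)c^2}+\frac1{d^2}
\ge\frac{16}{\operatorname{tr}(W^2+V^2)} .
\]
The trace is constant because $\operatorname{tr}D=0$. As $q$ is monotone
on $J$,
\[
\mu\ge\frac{16(\kappa+\delta_K)\,e_K^2\,
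\min\{\gamma(0),\gamma_*\}^{2e_K}}{\|W_0\|_F^2+\|V_0\|_F^2},
\]
and the right side is their rate.

\paragraph{The window for a fixed graph.}
At a population-optimal block, $u=q_T\le1$ for every $T\ge0$. The bounds
\eqref{eq:diagonal} and Step~3 of Appendix~\ref{app:tolerance} need only
$0<u\le1+\tau$, so connected pairs are labeled correctly whenever
$T>\Hard(G)$. In Step~2, use instead $Z_{ii}\ge(1-u)/N+u/s_{\max}$, which
also follows from $Z\succeq E+u(\Pi-E)$. Disconnected pairs, if there are
any, are then labeled correctly whenever
\[
\frac1u=\Bigl(1+\frac{\delta_K}\kappa\Bigr)^{(3^T-1)/(3^K-1)}
\le1+\frac{\tau N}{(1-\tau)s_{\max}} .
\]
Solving for $T$ gives the window in their Proposition~1.

\end{document}
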